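# Maximal inequalities via upper brackets: no truncation, and the best constant for identically distributed summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bracketing maximal inequality for independent summands needs neither truncation nor two-sided brackets. For identically distributed summands and a countable class of square integrable functions, the expected supremum of the centered-sum process is at most $2\sqrt2$ times the entropy integral for upper brackets. The bound holds for every sample size, and no smaller universal constant works. Without identical distributions, it holds with constant $3.52$. The supremum of the remainder process has a subgaussian upper tail under second moment assumptions alone. The proof uses a monotone recursion in which, for a Poisson sample, each step pays only for the entropy of its own brackets. The same recursion shows that $2\sqrt2$ is the best constant in Dudley's bound for Gaussian processes, when covering balls may have arbitrary centers.

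*MSC:* primary 60E15; secondary 60G15, 60F17

## 1. Introduction

Bracketing arguments usually run two procedures at once. One builds a chain of approximations. The other truncates the links of the chain so that an exponential inequality can be applied to them. This paper replaces both by a single recursion, which is accurate enough to identify a best constant.

Let $\xi_1,\dots,\xi_n$ be independent random elements of a space $\mathcal X$, with distributions $P_1,\dots,P_n$. Put
$$\mu:=\sum_{i\le n}P_i,\qquad \mathcal S_nf:=\sum_{i\le n}f(\xi_i)-\mu f,\qquad \|f\|:=(\mu f^2)^{1/2}.$$

*Remark.* As in [15], $\mathbb P$ denotes both probability and expectation, and a set also stands for its indicator function. All classes of functions are nonempty and countable.

Write $N_b(\delta)$ for the smallest number of pairs of functions $(A,B)$, with $\|B\|\le\delta$, such that each $f$ in a class $\mathcal F\subseteq\mathcal L^2(\mu)$ satisfies $|f-A|\le B$ for some pair. Call that pair $(A_\delta f,B_\delta f)$, and put $H(y):=\sqrt{\log(2N_b(y))}$. The main theorem of Pollard [15, Theorem 6], in the limiting form given by his Corollary 7, asserts that
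$$\mathbb P\sup_{f\in\mathcal F}\bigl|\mathcal S_n\bigl((f-A_\delta f)\{B_\delta f\le\beta\}\bigr)\bigr|\le71\int_0^{\delta/2}H(y)\,dy,\tag{1}$$
where $\beta:=\delta/\sqrt{\log(2N_b(\delta)N_b(\delta/2))}$. Massart [12, Theorem 6.8] has a version with constant $27$, for brackets measured by their full width. It requires Bernstein moment conditions and has an extra term linear in the entropy.

Truncation is used because the upper tail of $\mathcal S_ng$ can be heavy. The lower tail is subgaussian whenever $g\ge0$. This suggests approaching each $f$ from above, so that only lower tails are ever needed.

**Definition 1.** *The upper bracketing number $N(\varepsilon,\mathcal F)$ is the smallest size of a set $\mathcal U\subseteq\mathcal L^2(\mu)$ such that, for each $f\in\mathcal F$, some $u\in\mathcal U$ satisfies $u\ge f$ pointwise and $\|u-f\|\le\varepsilon$.*

The functions $A+B$ show that $N(2\delta,\mathcal F)\le N_b(\delta)$. There is no inequality in the other direction. For example, let $\mu=nP$ and let $\mathcal F$ consist of the functions $-E_j/\sqrt n$, for independent events with $PE_j=1/j$. Then $N(\varepsilon,\mathcal F)\le1+\varepsilon^{-2}$, whereas the Borel–Cantelli lemma gives $N_b(\delta)=\infty$ for $\delta<1/2$.

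**Theorem 2.** *For a countable class $\mathcal F\subseteq\mathcal L^2(\mu)$, define $J:=\int_0^\infty\sqrt{\log N(\varepsilon,\mathcal F)}\,d\varepsilon$.*

(i) *If the $\xi_i$ are independent and identically distributed then, for every $n$,*
$$\mathbb P\sup_{f\in\mathcal F}\mathcal S_nf\le2\sqrt2\,J.$$

(ii) *If the $\xi_i$ are merely independent, the inequality holds with $2\sqrt2$ replaced by $C_1:=4\sqrt2/\log5<3.52$.*

(iii) *Assertion* (i) *is false for every constant smaller than $2\sqrt2$, even for finite classes of bounded functions.*

Section 2 develops the recursion. Section 3 derives a local exponential inequality (Theorem 7), which takes the place of (1) and leads to (i) and (ii). Section 4 proves (iii). Section 5 treats some other processes, and Section 6 discusses earlier work.

## 2. A recursion without truncation

In this section $\Xi$ denotes either the measure $\sum_{i\le n}\delta_{\xi_i}$ or a Poisson process with intensity $\mu$, and $\mathcal Sg:=\Xi g-\mu g$. For $t\ge0$ define
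$$\psi(t):=e^{-t}-1+t,\qquad\chi(t):=1-(1+t)e^{-t}.$$
Because $\chi'(t)=te^{-t}$, the function $\chi$ is increasing and $0\le\chi(t)\le t^2/2$. For $r\ge0$ put $\Psi_s(r):=s\psi(r/s)$ when $s>0$, and $\Psi_0(r):=r$. Differentiation in $s$ gives
$$\Psi_s(r)=\int_s^\infty\chi(r/t)\,dt\qquad\text{for }s\ge0.\tag{2}$$

**Lemma 3.** *For each integrable $d\ge0$, we have $\mathbb P\exp(-\mathcal Sd-\mu\psi(d))\le1$.*

*Proof.* The exponent equals $-\Xi d+\mu(1-e^{-d})$. For a Poisson process the expectation equals one. For independent summands, use $\prod_iP_ie^{-d}\le\exp(-\mu(1-e^{-d}))$. □

A link in a chain depends on the new bracket and also on the preceding approximation. A union bound based on Lemma 3 must pay for both. The next lemma, which is the key to the best constant, shows that for a Poisson process the preceding approximation costs nothing.

**Lemma 4.** *Suppose $\Xi$ is a Poisson process. Let $u$ and $y_1,\dots,y_p$ be integrable functions, let $a_1,\dots,a_p$ be constants, and let $s>0$. Put $d_i:=(y_i-u)^+/s$ and*
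$$M:=\max_i(\mathcal Sy_i-a_i),\qquad M':=\max_i\bigl(\mathcal S(y_i\wedge u)-a_i-s\mu\psi(d_i)\bigr).$$
*Then $\mathbb P\exp((M'-M)/s)\le1$.*

*Proof.* Write $w_i:=y_i\wedge u=y_i-sd_i$. Let $\mathcal C_i$ be the set of point configurations for which $i$ is the smallest index achieving the maximum in $M'$. On $\mathcal C_i$,
$$\exp\bigl((M'-M)/s\bigr)\le\exp\bigl(-\mathcal Sd_i-\mu\psi(d_i)\bigr)=\exp\bigl(-\Xi d_i+\mu(1-e^{-d_i})\bigr).$$
The last expression is the density, with respect to the distribution of $\Xi$, of a Poisson process $\Xi_i$ with intensity $e^{-d_i}\mu$. Thus
$$\mathbb P\exp\bigl((M'-M)/s\bigr)\le\sum_i\mathbb P\{\Xi_i\in\mathcal C_i\}.$$
It suffices to couple the $\Xi_i$ so that these events are disjoint.

Attach independent Uniform$(0,1)$ marks to the points of $\Xi$. Let $\Xi_i$ retain a point at $x$ when its mark is at most $e^{-d_i(x)}$. Fix $i<j$. Where $y_i\ge y_j$, we have $w_i\ge w_j$, and each point retained by $\Xi_i$ is also retained by $\Xi_j$. Where $y_i<y_j$, both relations are reversed. Consequently
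$$\Xi_i(w_i-w_j)\le\Xi_j(w_i-w_j).\tag{3}$$

The difference between the $i$th and $j$th terms in $M'$ is $\Xi(w_i-w_j)+\gamma$, for a constant $\gamma$. If $\Xi_i\in\mathcal C_i$ then $\Xi_i(w_i-w_j)+\gamma\ge0$. If $\Xi_j\in\mathcal C_j$ then $\Xi_j(w_i-w_j)+\gamma<0$. By (3), these events cannot both occur. □

The deterministic costs will telescope because of an identity.

**Lemma 5.** *If $s>0$, $0\le s'\le s$ and $d,r\ge0$, then*
$$(s-s')\psi(d)+\Psi_{s'}(s'd+r)-\Psi_s(sd+r)=e^{-d}\int_{s'}^s\chi(r/t)\,dt.$$

*Proof.* Both sides equal $e^{-d}(s-s'+s'e^{-r/s'}-se^{-r/s})$, with $s'e^{-r/s'}$ read as zero when $s'=0$. □

**Theorem 6.** *Let $\mathcal F$ be a countable class of integrable functions, all bounded above by an integrable $u$. For $k=0,\dots,K$, let $U_k$ map $\mathcal F$ into a finite set of integrable functions, with $U_kf\ge f$. Suppose that, for constants $\ell_k$, one of the following holds:*

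(a) *$\Xi$ is a Poisson process, and each $U_k$ takes at most $e^{\ell_k}$ values;*

(b) *for each $k$, the vector $(U_0,\dots,U_k)$ takes at most $e^{\ell_k}$ values.*

*For constants $s_0\ge\dots\ge s_K>s_{K+1}=0$, define*
$$\Gamma(f):=\mu\Psi_{s_0}(u-f)+\sum_{k=0}^K\int_{s_{k+1}}^{s_k}\Bigl(\ell_k+\mu\chi\Bigl(\frac{U_kf-f}{t}\Bigr)\Bigr)dt.$$
*Then*
$$\mathbb P\exp\Bigl(s_0^{-1}\sup_{f\in\mathcal F}\bigl(\mathcal S(f-u)-\Gamma(f)\bigr)\Bigr)\le1.$$

*Proof.* By monotone convergence we may assume that $\mathcal F$ is finite. Put $\eta_k:=1-s_{k+1}/s_k$, which lies in $[0,1]$. For each $f$, start from $y_0:=u$ and $a_0:=0$, and define
$$\begin{aligned}
d_k&:=(y_k-U_kf)^+/s_k,\\
y_{k+1}&:=(1-\eta_k)y_k+\eta_k(y_k\wedge U_kf)=y_k-(s_k-s_{k+1})d_k,\\
a_{k+1}&:=a_k+(s_k-s_{k+1})\bigl(\mu\psi(d_k)+\ell_k\bigr).
\end{aligned}$$
The dependence on $f$ is suppressed. By induction, $y_k\ge f$ for every $k$.

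*The random contribution.* Define
$$M_k:=\max_f(\mathcal Sy_k-a_k),\qquad M_k':=\max_f\bigl(\mathcal S(y_k\wedge U_kf)-a_k-s_k\mu\psi(d_k)\bigr),$$
and $\zeta_k:=(M_k'-M_k)/s_k-\ell_k$. We first check that $\mathbb Pe^{\zeta_k}\le1$.

Under (a), split $\mathcal F$ according to the value of $U_kf$. The maximum of $\mathcal Sy_k-a_k$ over each part is at most $M_k$. Apply Lemma 4 to each part, then sum over the at most $e^{\ell_k}$ parts.

Under (b), note that
$$\zeta_k\le\max_f\bigl(-\mathcal Sd_k-\mu\psi(d_k)\bigr)-\ell_k.$$
The function $d_k$ is determined by $U_0f,\dots,U_kf$. Apply Lemma 3 to each of its at most $e^{\ell_k}$ values, then sum.

In both cases, linearity of $\mathcal S$ gives the recursive inequality
$$M_{k+1}\le(1-\eta_k)M_k+\eta_k(M_k'-s_k\ell_k)=M_k+(s_k-s_{k+1})\zeta_k.$$
The weights $(s_k-s_{k+1})/s_0$ sum to one, and $M_0=\mathcal Su$. By convexity of the exponential,
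$$\mathbb P\exp\bigl((M_{K+1}-\mathcal Su)/s_0\bigr)\le\sum_{k=0}^K\frac{s_k-s_{k+1}}{s_0}\,\mathbb Pe^{\zeta_k}\le1.\tag{4}$$

*The deterministic contribution.* Put $r_k:=(y_k\wedge U_kf)-f$. Then
$$0\le r_k\le U_kf-f,\qquad y_k-f=s_kd_k+r_k,\qquad y_{k+1}-f=s_{k+1}d_k+r_k.$$
Lemma 5 and the monotonicity of $\chi$ give the pointwise bound
$$(s_k-s_{k+1})\psi(d_k)+\Psi_{s_{k+1}}(y_{k+1}-f)-\Psi_{s_k}(y_k-f)\le\int_{s_{k+1}}^{s_k}\chi\Bigl(\frac{U_kf-f}t\Bigr)dt.$$
Sum over $k$ and integrate with respect to $\mu$. Because $\Psi_0(r)=r$, we get
$$a_{K+1}+\mu(y_{K+1}-f)\le\Gamma(f).$$
Finally, $\Xi f\le\Xi y_{K+1}$, so that
$$\mathcal Sf\le\mathcal Sy_{K+1}+\mu(y_{K+1}-f)\le M_{K+1}+\Gamma(f).$$
The assertion follows from (4). □

## 3. Independent summands

The next theorem bounds the remainder left by an initial approximation. In the basic application, a class $\mathcal F$ is split into $m=N(\sigma,\mathcal F)$ parts by its upper brackets, and $h(\varepsilon)=\sqrt{\log N(\varepsilon,\mathcal F)}$.

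**Theorem 7.** *Let $\sigma>0$. For $j=1,\dots,m$, let $\mathcal F_j\subseteq\mathcal L^2(\mu)$ be countable, and let $u_j$ satisfy $u_j\ge f$ and $\|u_j-f\|\le\sigma$ for all $f\in\mathcal F_j$. Let $h\ge0$ be a nonincreasing function on $(0,\sigma]$ with $I:=\int_0^\sigma h(\varepsilon)\,d\varepsilon<\infty$, such that*
$$\log m\le h(\sigma)^2,\qquad\log N(\varepsilon,\mathcal F_j)\le h(\varepsilon)^2\quad\text{for all }j\text{ and }\varepsilon\le\sigma.$$
*Then $Z:=\max_j\sup_{f\in\mathcal F_j}\mathcal S(f-u_j)$ satisfies*
$$\mathbb Pe^{\lambda Z}\le\exp\bigl(\lambda D+\tfrac12\lambda^2\sigma^2\bigr)\qquad\text{for all }\lambda>0,$$
*where*
$$D:=\begin{cases}2\sqrt2\,I&\text{for a Poisson process,}\\ 2\sqrt2\,I+\sigma/\sqrt{2\pi}&\text{for independent, identically distributed summands,}\\ C_1I&\text{for independent summands.}\end{cases}$$
*In particular, $\mathbb PZ\le D$ and $\mathbb P\{Z>D+\sigma\sqrt{2x}\}\le e^{-x}$ for all $x>0$.*

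*Proof.* We may assume that $h$ is continuous and strictly positive. Otherwise replace $h(\varepsilon)$ by $\eta$ plus the average of $h$ over $[(1-\eta)\varepsilon,\varepsilon]$. This is a nonincreasing majorant with integral at most $\eta\sigma+I/(1-\eta)$, and we can let $\eta$ tend to zero at the end.

*Choice of the scales.* Fix $R>1$ and $c>0$. Put $\alpha:=1-1/R$ for a Poisson process and $\alpha:=1$ for independent summands. Put $\omega:=c^2(R-1)/2$.

The map $\varepsilon\mapsto\varepsilon/(ch(\varepsilon))$ is an increasing bijection from $(0,\sigma]$ onto $(0,t_*]$, where $t_*:=\sigma/(ch(\sigma))$. For $\theta\in[0,1]$ and $k\ge0$, let $t_k:=t_*R^{-k-\theta}$. Let $\varepsilon_k$ be the preimage of $t_k$, and write $h_k:=h(\varepsilon_k)$, so that $\varepsilon_k=ct_kh_k$. Define $Q:=\sum_{k\ge0}t_kh_k^2$.

Change variables and integrate by parts, noting that $\varepsilon h(\varepsilon)\to0$ at the origin:
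$$\int_0^1Q\,d\theta=\frac1{c\log R}\int_0^\sigma h^2\,d\Bigl(\frac{\varepsilon}{h}\Bigr)=\frac1{c\log R}\int_0^\sigma(h\,d\varepsilon-\varepsilon\,dh)=\frac{2I-\sigma h(\sigma)}{c\log R}.$$
Direct integration also gives
$$\int_0^1t_0h(\sigma)^2\,d\theta=\frac{(1-1/R)\,\sigma h(\sigma)}{c\log R},\qquad\int_0^1\frac{\sigma^2}{2t_0}\,d\theta=\frac{\omega\,\sigma h(\sigma)}{c\log R}.$$
As $1-1/R\le\alpha$, we can fix a $\theta$ for which
$$t_0h(\sigma)^2+\frac{\sigma^2}{2t_0}+(\alpha+\omega)Q\le CI,\qquad\text{where }C:=\frac{2(\alpha+\omega)}{c\log R}.\tag{5}$$

*Application of Theorem 6.* Fix $s\in(0,t_0]$ and an integer $K$. Put $s_k:=s\wedge t_k$ for $k\le K$. For each class $\mathcal F_j$, let $U_k$ select upper brackets at distance at most $\varepsilon_k$ from a set of at most $\exp(h_k^2)$ functions. The integrands in $\Gamma$ are nonnegative, so we may bound its sum by using $t_k$ in place of $s_k$ for $k\le K$.

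For a Poisson process, use (a) with $\ell_k:=h_k^2$. Since $h_k$ is nondecreasing, the $\ell_k$ contribute at most
$$\sum_{k<K}h_k^2(t_k-t_{k+1})+h_K^2t_K\le(1-1/R)Q.$$
For independent summands, use (b) with $\ell_k:=\sum_{i\le k}h_i^2$. Their contribution is then at most $\sum_{i\le K}h_i^2t_i\le Q$. In each case the bound is $\alpha Q$.

For $k<K$, the term involving $\chi$ contributes at most
$$\int_{t_{k+1}}^{t_k}\frac{\varepsilon_k^2}{2t^2}\,dt=\omega t_kh_k^2.$$
For $k=K$ it contributes at most $\mu(U_Kf-f)\le\sqrt n\,\varepsilon_K$, by (2). Also $\mu\Psi_s(u_j-f)\le\sigma^2/(2s)$. Thus
$$\Gamma(f)\le\frac{\sigma^2}{2s}+(\alpha+\omega)Q+\sqrt n\,\varepsilon_K.$$
Sum the inequalities from Theorem 6 over $j$, then let $K$ tend to infinity:
$$\kappa(s):=s\log\mathbb Pe^{Z/s}\le s\log m+\frac{\sigma^2}{2s}+(\alpha+\omega)Q\qquad\text{for }0<s\le t_0.\tag{6}$$

From (5) and (6), $\kappa(s)\le CI+\sigma^2/(2s)$ for $s\le t_0$, and $\kappa(t_0)\le CI$. By Jensen's inequality $\kappa$ is nonincreasing, so the first bound holds for all $s>0$. Put $s=1/\lambda$.

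For independent summands take $R=5$ and $c=1/\sqrt2$, which gives $C=C_1$. For a Poisson process take $c=\sqrt2$ and let $R$ decrease to one, so that $C\to2\sqrt2$.

When $m=1$, the first term in (5) is not needed. Using $\mathbb PZ\le\kappa(t_0)$ and $t_0\ge t_*/R$, we obtain a refinement:
$$\mathbb PZ\le2\sqrt2\,I-\sigma h(\sigma)/\sqrt2\qquad\text{for a Poisson process, if }m=1.\tag{7}$$

*Identically distributed summands.* Extend the sample to an infinite independent sequence with common distribution $P$. Independently, generate a Poisson$(n)$ variable $L$ and a uniform random permutation $\pi$ of $\{1,\dots,n\}$. Put $\pi(i):=i$ for $i>n$. Then $\Xi^*:=\sum_{i\le L}\delta_{\xi_{\pi(i)}}$ is a Poisson process with intensity $\mu=nP$. Write $\mathcal S^*$ and $Z^*$ for the corresponding quantities.

Each of the first $n$ observations is omitted from $\Xi^*$ with probability
$$\rho:=\mathbb P(n-L)^+/n=\mathbb P\{L=n\}\le(2\pi n)^{-1/2},$$
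the inequality coming from Stirling's formula. Because $\mathbb P(L-n)^+=n\rho$,
$$\mathbb P(\mathcal S^*g\mid\xi_1,\dots,\xi_n)=(1-\rho)\mathcal S_ng.$$
We also have $\mathcal S_n(f-u_j)\le\mu(u_j-f)\le\sqrt n\,\sigma$ for $f\in\mathcal F_j$. Therefore
$$Z=(1-\rho)Z+\rho Z\le\mathbb P(Z^*\mid\xi_1,\dots,\xi_n)+\sigma/\sqrt{2\pi}.\tag{8}$$
The conditional form of Jensen's inequality reduces the assertion to the Poisson case. □

*Remark.* The proof also covers divergent entropy integrals. If the bound on $N(\varepsilon,\mathcal F_j)$ holds only for $\varepsilon_*\le\varepsilon\le\sigma$, stop at the first $K$ with $\varepsilon_K\le\varepsilon_*$ and use brackets at distance $\varepsilon_*$ for $U_K$. The effect is to add $\sqrt n\,\varepsilon_*$ to $D$.

*Proof of Theorem 2, parts* (i) *and* (ii). Assume $J<\infty$. Then $\sigma_0:=\inf\{\varepsilon:N(\varepsilon,\mathcal F)=1\}$ is finite. For $\sigma>\sigma_0$ there is a single upper bracket $u$ within distance $\sigma$ of every $f$. Apply Theorem 7 with $m=1$ and
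$$h(\varepsilon):=\sqrt{\log\max(2,N(\varepsilon,\mathcal F))},\qquad\text{so that}\quad I\le J+(\sigma-\sigma_0)\sqrt{\log2}.$$
Because $\mathbb P\mathcal S_nu=0$, we have $\mathbb P\sup_f\mathcal S_nf=\mathbb PZ\le C_1I$. For identically distributed summands, (7) and (8) give
$$\mathbb PZ\le2\sqrt2\,I-\sigma\Bigl(\sqrt{\tfrac12\log2}-\frac1{\sqrt{2\pi}}\Bigr)\le2\sqrt2\,I,$$
since $\pi\log2>1$. Let $\sigma$ decrease to $\sigma_0$. □

Theorem 7 also improves the bound for the truncated, two-sided quantity in (1).

**Corollary 8.** *For independent summands, the left-hand side of* (1) *is at most $8.8\int_0^\delta H(y)\,dy$. In particular, the constant $71$ may be replaced by $17.6$.*

*Proof.* For each of the $N_b(\delta)$ pairs $(A,B)$ and each choice of sign, form the class of functions $\pm(f-A)\{B\le\beta\}$, with $f$ ranging over the functions assigned to that pair. The function $B\{B\le\beta\}$ is an upper bracket at distance at most $2\delta$. The functions $(\pm(A_yf-A)+B_yf)\{B\le\beta\}$ are upper brackets at distance at most $2y$.

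Theorem 7, with $m=2N_b(\delta)$, $\sigma=2\delta$ and $h(\varepsilon)=H(\varepsilon/2)$, bounds the left-hand side of (1) by
$$2C_1\int_0^\delta H(y)\,dy+\mathbb P\max_B\mathcal S_n(B\{B\le\beta\}).$$
By [15, Lemma 3], if $N$ functions satisfy $\|g\|\le\delta$ and $|g|\le\delta/\sqrt{\log(2N)}$, then $\mathbb P\max_g|\mathcal S_ng|\le1.72\,\delta\sqrt{\log(2N)}$. The last term is therefore at most $1.72\,\delta H(\delta)$. Both assertions follow because $H$ is nonincreasing. □

## 4. The constant cannot be improved

This section proves part (iii) of Theorem 2. Fix $p,q\in(0,1)$, an integer $K\ge2$, and a large $\Lambda$. Define $r_k:=q^k$ for $0\le k<K$ and $r_K:=0$. For $1\le k\le K$ put
$$b_k:=(r_{k-1}^2-r_k^2)^{1/2},\qquad m_k:=\bigl\lceil\exp\bigl(\Lambda(1-q^2)q^{-2k}\bigr)\bigr\rceil.$$
Consider a rooted tree of depth $K$ in which each node at depth $k-1$ has $m_k$ children. Under $P$, an observation consists of a variable $\tau$ uniform on $\{1,\dots,K\}$ and a Bernoulli$(p)$ variable $X_v$ for each node $v$, all independent. Let $\mathcal F$ consist of the functions
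$$f:=-\sqrt{K/p}\,\sum_{k=1}^Kb_k\{\tau=k\}X_{v_k},$$
one for each path $v_1,\dots,v_K$ leading away from the root.

*The entropy integral.* Omitting the terms with $k>j$ gives an upper bracket at distance $\sqrt n\,r_j$. There are $m_1\cdots m_j$ such brackets, and $\log(m_1\cdots m_j)\le\Lambda q^{-2j}+K\log2$. Hence, as $\Lambda\to\infty$,
$$\frac J{\sqrt n}\le\sum_{j=1}^K(r_{j-1}-r_j)\sqrt{\log(m_1\cdots m_j)}\le(1+o(1))\frac{\sqrt\Lambda}{q}\bigl((K-1)(1-q)+1\bigr).\tag{9}$$

*The expected supremum.* Replacing each $X_v$ by $X_v-p$ adds the same function to every $f$, which leaves $\mathbb P\max_f\mathcal S_nf$ unchanged. The functions $\sqrt{K/p}\,\{\tau=k\}(X_v-p)$, where $k$ is the depth of $v$, are centered and uncorrelated, with variance $1-p$. The multivariate central limit theorem and boundedness of second moments give
$$n^{-1/2}\,\mathbb P\max_f\mathcal S_nf\to\sqrt{1-p}\;\mathbb P\max_{\text{paths}}\sum_kb_kG_{v_k}\qquad\text{as }n\to\infty,$$
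for independent standard normal variables $G_v$.

Follow the path that always moves to the child with the largest $G_v$. The maximum of $m$ independent standard normals has expected value $(1+o(1))\sqrt{2\log m}$. As $\Lambda\to\infty$, the limit is therefore at least
$$(1+o(1))\sqrt{2(1-p)}\;\frac{\sqrt\Lambda}{q}\,(K-1)(1-q^2).\tag{10}$$

Let $\Lambda$ and then $K$ tend to infinity. The ratio of (10) to the bound in (9) tends to $\sqrt{2(1-p)}\,(1+q)$, which is arbitrarily close to $2\sqrt2$ for $p$ near zero and $q$ near one. □

*Remark.* The example also applies to two-sided brackets. Take $p=1/2$, and approximate $f$ by replacing $X_{v_k}$ with $1/2$ for $k>j$. The bracketing function has norm $\sqrt{n/2}\,r_j$. The ratio of $\mathbb P\max_f\mathcal S_nf$ to $\int_0^\infty\sqrt{\log N_b(\delta)}\,d\delta$ can therefore exceed any number smaller than $2\sqrt2$.

## 5. Generalization

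Case (b) of Theorem 6 used only the positivity of $\Xi$ and Lemma 3. Theorem 7 with $D=C_1I$ therefore holds for every random measure that has a finite mean measure $\mu$ and satisfies
$$\mathbb Pe^{-\Xi d}\le\exp\bigl(-\mu(1-e^{-d})\bigr)\qquad\text{for all }d\ge0.$$
In the proof, $n$ becomes the total mass of $\mu$. An example is a sample $\Xi=\sum_iY_i\delta_{x_i}$ from a finite population, with negatively associated inclusion indicators $Y_i$. For such indicators, $\mathbb P\prod_ie^{-Y_id(x_i)}\le\prod_i\mathbb Pe^{-Y_id(x_i)}$ by [9].

For Gaussian processes the recursion needs no order relation.

**Theorem 9.** *Let $W$ be the isonormal Gaussian process on a Hilbert space. Let $N_c(\varepsilon)$ be the smallest number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover a countable subset $\mathcal F$. Then*
$$\mathbb P\sup_{f\in\mathcal F}Wf\le2\sqrt2\int_0^\infty\sqrt{\log N_c(\varepsilon)}\,d\varepsilon,$$
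*and no smaller universal constant works.*

*Proof.* We may assume that $\mathcal F$ is finite. Let $u$ be the center of a ball of radius $\sigma$ containing $\mathcal F$. Choose the scales as in the Poisson case of Theorem 7, and let $U_kf$ be the center of a ball containing $f$ in a minimal cover of radius $\varepsilon_k$. For large $K$ we have $N_c(\varepsilon_K)=\#\mathcal F$, and we take $U_Kf:=f$.

Repeat the recursion from Theorem 6 with $W$ in place of $\mathcal S$. Replace $y_k\wedge U_kf$ by $U_kf$, put $d_k:=(y_k-U_kf)/s_k$, and replace $\mu\psi(d_k)$ by $\|d_k\|^2/2$.

In the analogue of Lemma 4, all terms of $M'$ have the same random part. The maximizing index $i$ is therefore nonrandom, and
$$\mathbb P\exp\bigl((M'-M)/s\bigr)\le\mathbb P\exp\bigl(-Wd_i-\|d_i\|^2/2\bigr)=1.$$
The analogue of Lemma 5 is the identity
$$\frac{s-s'}2\|d\|^2+\frac{\|s'd+r\|^2}{2s'}-\frac{\|sd+r\|^2}{2s}=\int_{s'}^s\frac{\|r\|^2}{2t^2}\,dt.$$
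At the last step $s'=0$ and $r=0$, the middle term is read as zero, and $y_{K+1}=f$.

We obtain case (a) of Theorem 6 with $\mu\Psi_s(r)$ replaced by $\|r\|^2/(2s)$ and $\mu\chi(r/t)$ replaced by $\|r\|^2/(2t^2)$. These are the bounds used to derive (6). Inequalities (5) and (6), with $\mathbb PWu=0$, give the assertion.

For optimality, take the points $\sum_kb_ke_{v_k}$, where the orthonormal vectors $e_v$ are indexed by the nodes of the tree from Section 4. The bounds (9) and (10) apply, with the factor $1-p$ omitted. □

As a consequence, fix $P$ and a countable class $\mathcal F\subseteq\mathcal L^2(P)$ whose two-sided bracketing numbers $N_2$, defined like $N_b$ but for the $\mathcal L^2(P)$ norm, have a finite entropy integral. Ossiander's theorem [14] shows that $n^{-1/2}\sup_f\mathcal S_nf$ converges in distribution to $\sup_fW(f-Pf)$. Theorem 7 supplies uniform integrability. Centering does not increase distances, so
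$$\lim_{n\to\infty}n^{-1/2}\,\mathbb P\sup_f\mathcal S_nf\le2\sqrt2\int_0^\infty\sqrt{\log N_2(\delta)}\,d\delta.$$
By the remark in Section 4, this limiting constant is also best possible.

## 6. Some history

Entropy integrals for Gaussian processes go back to Dudley [7]. Giné and Nickl [8, Section 2.3] give his bound with constant $4\sqrt2$. Adaptive truncation was developed by Pyke, Alexander, Bass [4] and Ossiander [14]. Pollard [15] describes their contributions, and the idea of treating bracketing as a recursion is his.

Andersen, Giné, Ossiander and Zinn [1] and Talagrand [16, Theorem 2.7.10] replaced bracketing numbers by majorizing measures and admissible partitions. Explicit constants appear in [12], [15] and [17]. All of these results use two-sided control of the functions, together with truncation. The present inequalities do not cover the weak-$\mathcal L^2$ brackets of [1] or the absolutely regular sequences of [6].

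Several ingredients have precedents. Subgaussian lower tails for nonnegative summands are classical; see Maurer [13]. Upper brackets at a single scale are used in density estimation, for example by Zhang [19]. Lemma 4 is an exponential relative of the contraction principle [10, Chapter 4]. The integrand in $\Gamma$ resembles the index of resolvability of Barron and Cover [3]. Other approaches to chaining through penalization or information are due to Audibert and Bousquet [2], van Handel [18] and Liu [11]. The Gaussian tree in Section 4 is Derrida's generalized random energy model [5]. I know of no earlier source for Lemma 4, for the recursion in Theorem 6, or for the best constants in Theorems 2 and 9.

Two constants remain undetermined here. For upper brackets and summands with different distributions, the best constant lies between $2\sqrt2$ and $C_1$. For identically distributed summands and the two-sided numbers $N_b$, the best constant valid for every $n$ lies between $2\sqrt2$ and $4\sqrt2$.
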